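# A convex cone in conductance space rules out repetitive firing in a class of neurons with many recovery time scales

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Some neurons spike when their input changes but never fire repetitively to a steady current. Lundstrom et al. (2008) located the edge of this differentiating regime with a nullcline condition that is local, two-dimensional and based on slow recovery. Here, we prove that it is an exact global criterion for a class of models of any dimension. The models have arbitrary instantaneous currents and any number of first-order potassium gates. The gates share an activation curve, and their time constants are multiples of one nonincreasing function of voltage. The condition defines a convex cone of conductances. It holds if and only if, at every capacitance, every fixed point above the potassium reversal potential is globally stable. The proof uses an explicit Lyapunov function that remains valid during spikes. When slower gates instead activate at higher voltages, a margin independent of the conductances suffices, provided the rates and the relative steepness of the curves are bounded. For one gate with a nonincreasing time constant, we find the boundary at each fixed capacitance, and we show that this restriction on the time constant is sharp.

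## Introduction

Whether a neuron reports the level of its input or the changes in that input depends on its ion channels. Neurons of the second kind are called differentiators, phasic neurons or class 3 neurons (Hodgkin, 1948; Prescott et al., 2008; Meng et al., 2012). Lundstrom et al. (2008) found by simulation that the Hodgkin-Huxley (HH) model becomes a differentiator on one side of an approximately planar surface in the space of maximal conductances. For a two-variable reduction, they recovered this surface by requiring that no current move the fixed point past the knee of the $V$ nullcline. They proposed that current-voltage curves might therefore reveal what a neuron computes.

That proposal involves a step from local to global behavior. The nullcline condition concerns the stability of rest, whereas a differentiator must return to rest after a full spike. Stable rest can coexist with repetitive firing, and isolated branches of periodic solutions have been computed for the HH equations (Hassard and Shiau, 1989). The analogous step in control theory is Kalman's conjecture (Kalman, 1957), which fails in dimension four and above (Barabanov, 1988; Bernat and Llibre, 1996).

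Later work has described class 3 behavior through bifurcations of planar models (Franci et al., 2012). Rubin et al. (2021) proved slope detection for two-variable integrate-and-fire models, taking the absence of a stable periodic orbit as a hypothesis. Forni and Sepulchre (2026) treat conductance-based models of any dimension through their linearizations. We know of no earlier theorem that turns the nullcline condition into global stability for an excitable neuron with many recovery variables, without a separation of time scales.

Our aim is to prove such a theorem for the class of models defined below (Theorem 1). We then treat gates with different activation curves (Theorem 2), the boundary for one gate at fixed capacitance (Theorem 3), and time-varying input (Theorem 4). The class does not include the HH model itself.

## A neuron with many recovery time scales

We consider a single compartment with $N$ potassium gates:

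$$C\frac{dV}{dt}=I-F(V)-(V-E_K)\sum_{j=1}^N G_jn_j, \tag{1}$$

$$\tau_j\frac{dn_j}{dt}=\rho(V)\,\big(n_{j\infty}(V)-n_j\big). \tag{2}$$

Gate $j$ has time constant $\tau_j/\rho(V)$. The function $F$ collects the leak and all currents that follow the voltage instantaneously, and it is linear in their maximal conductances. The usual example is

$$F(V)=G_{Leak}(V-E_{Leak})+G_{Na}m_\infty^3(V)(V-E_{Na}). \tag{3}$$

For $N=1$, the model has the form introduced by Morris and Lecar (1981).

We write $z=V-E_K$ and take as states $z>0$ and $0\le n_j\le1$. Primes denote derivatives with respect to voltage. Throughout, we assume that:

- $F$, $\rho$ and $n_{j\infty}$ are twice continuously differentiable for $V\ge E_K$, and $F(V)\to\infty$ as $V\to\infty$.
- $C$, $\tau_j$, $\rho$ and $n_{j\infty}'$ are positive, and $0\le n_{j\infty}\le1$.
- The $G_j$ are nonnegative and not all zero.

The shape of $F$ is otherwise arbitrary.

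Two functions summarize the current-voltage relations:

$$I_\infty(V)=F(V)+z\sum_jG_jn_{j\infty}(V),\qquad \Gamma(V)=F'(V)+\sum_jG_jn_{j\infty}(V). \tag{4}$$

The first is the steady state current. The second is the slope conductance measured by a small step from holding potential $V$, before the gates have moved. It corresponds to $\partial f/\partial V|_{U=V}$ in Lundstrom et al. (2008).

Each $V^*>E_K$ is the voltage of a fixed point at the current $I=I_\infty(V^*)$, and every current above $F(E_K)$ arises in this way. Smaller currents cannot drive the voltage upward through $E_K$. By a fixed point we always mean one with $V^*>E_K$.

We call the neuron a *differentiator* if every fixed point is asymptotically stable and attracts all states at its own current. This excludes repetitive firing, bursting and sustained subthreshold oscillations, whatever the history of the cell.

## A convex cone delimits the differentiating regime

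**Theorem 1.** *Suppose that all gates have the same activation curve $n_\infty$ and that $\rho$ is nondecreasing. For any $N$ and any $\tau_1,\dots,\tau_N$, the following are equivalent.*

*(a) The conductances satisfy*

$$\Gamma(V)\ge0\quad\text{for all }V>E_K. \tag{5}$$

*(b) For every $C>0$, all fixed points are linearly stable.*

*(c) For every $C>0$, the neuron is a differentiator.*

The potassium conductance in this theorem may relax as any positive mixture of finitely many exponentials. The hypothesis on $\rho$ holds for constant rates. It also holds for the HH potassium rate $\alpha_n+\beta_n$ on the whole range $V\ge E_K=-77$ mV (Appendix A).

For each $V$, Eq. (5) is a homogeneous linear inequality in the maximal conductances. Together, these inequalities define a convex cone that does not depend on $C$ or on the time constants.

For the example of Eq. (3), let $G_K=\sum_jG_j$ and $M(V)=[m_\infty^3(V)(E_{Na}-V)]'$. The cone is then

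$$G_{Na}\le\inf_{V:\,M(V)>0}\frac{G_Kn_\infty(V)+G_{Leak}}{M(V)}. \tag{6}$$

Fixing $V$ at a minimizer gives a supporting plane through the origin, of the kind derived by Lundstrom et al. The boundary has no flat sector where the infimum is attained at some $V>E_K$. On such a sector one voltage would be a minimizer throughout, which requires $(1/M)'=(n_\infty/M)'=0$ and contradicts $n_\infty'>0$.

Neurons in the cone can be regenerative. With the gates frozen at a resting voltage $V^*$, the slope conductance at $V>V^*$ is $\Gamma(V)-G_K[n_\infty(V)-n_\infty(V^*)]$. This is negative wherever $\Gamma(V)$ is small enough. A proof of (c) must therefore allow the voltage to move far from rest before it returns.

## Deriving the convex boundary

Linearization shows that (a) implies (b), and that (b) and (c) both fail when (a) fails (Appendix A). It remains to show that (a) implies global attraction. We allow different activation curves until the last step, because the same calculation is used for Theorem 2.

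Fix $V^*$ and $I=I_\infty(V^*)$. By Eq. (5),

$$I_\infty'=\Gamma+z\sum_jG_jn_{j\infty}'>0.$$

The fixed point is therefore unique, and $I>F(E_K)$. Every solution stays in a compact set of states (Appendix A).

We discard gates with $G_j=0$ and replace gates with identical kinetics by their conductance-weighted average. Nothing is lost, since each gate converges once $V$ does. The rates $r_j=1/\tau_j$ can then be ordered as $r_1>\dots>r_N$.

### Coordinates centered at rest

Define

$$\xi_j=G_j\tau_j\,[n_j-n_{j\infty}(V^*)],\qquad S_j(V)=G_j[n_{j\infty}(V)-n_{j\infty}(V^*)],$$

$$\Xi=\sum_j\xi_j,\qquad q=\sum_jr_j\xi_j,\qquad S=\sum_jS_j.$$

Thus $q$ is the potassium conductance in excess of its resting value. Define also

$$\varphi(V)=\frac{I-F(V)}{z}-\sum_jG_jn_{j\infty}(V^*),\qquad R=S-\varphi=\frac{I_\infty(V)-I}{z},\qquad w=\varphi-q.$$

The function $R$ has the sign of $V-V^*$, and $w=(C/z)\,dV/dt$. Differentiating $\varphi$ gives

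$$z\varphi'=R-\Gamma. \tag{7}$$

This identity expresses the slope of the whole $V$ nullcline at one current through $\Gamma$, which describes the fixed points at all the other currents.

Let a dot denote $\rho(V)^{-1}d/dt$. This change of time preserves orbits and their limit sets. With $a(V)=\rho(V)/\rho(V^*)$ and $\varepsilon=C\rho(V^*)$, which need not be small, the equations become

$$\varepsilon\,a(V)\,\dot V=zw,\qquad \dot\xi_j=S_j(V)-r_j\xi_j,\qquad \dot\Xi=R+w. \tag{8}$$

### Modes of the potassium conductance

Put $c_j=S_j'(V^*)>0$, $c=\sum_jc_j$ and $\beta=\sum_jc_jr_j/c$. The rational function

$$Y(p)=\sum_j\frac{c_j}{r_j-p}$$

has positive derivative and runs from $-\infty$ to $+\infty$ between consecutive poles. Its $N-1$ zeros are therefore simple, with one zero $\zeta_i$ in each interval $(r_{i+1},r_i)$.

Since $c/Y(p)=\beta-p+O(1/p)$ at infinity, partial fractions give

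$$\frac{c}{Y(p)}=\beta-p-\sum_i\frac{b_i}{\zeta_i-p},\qquad b_i=\frac{c}{(dY/dp)(\zeta_i)}>0.$$

The left side vanishes at $p=r_j$, so

$$\beta-r_j=\sum_i\frac{b_i}{\zeta_i-r_j}. \tag{9}$$

Now introduce

$$y_i=\sum_j\frac{\xi_j}{\zeta_i-r_j},\qquad h_i(V)=\sum_j\frac{S_j(V)}{\zeta_i-r_j}.$$

Eqs. (8) and (9) yield

$$\dot y_i=\Xi-\zeta_iy_i+h_i(V),\qquad q=\beta\,\Xi-\sum_ib_iy_i. \tag{10}$$

For $N=1$, the sums over $i$ are empty.

### A Lyapunov function

Let $D(V)$ solve the linear equation

$$zD'=aD+\Gamma+(a-1)R,\qquad D(V^*)=0. \tag{11}$$

Because $\rho$ is nondecreasing, $(a-1)R\ge0$. The forcing term $\Gamma+(a-1)R$ is thus nonnegative. Variation of constants gives $D\ge0$ above $V^*$ and $D\le0$ below it, so

$$RD\ge0. \tag{12}$$

Adding Eqs. (7) and (11) gives $z(\varphi+D)'=a(R+D)$. By Eq. (8),

$$\dot w+\dot D=\frac{(R+D)\,w}{\varepsilon}-\dot q. \tag{13}$$

Set $W=\exp(-\Xi/\varepsilon)$ and $W_i=\exp(-\zeta_iy_i/\varepsilon)$, and define

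$$L=W\,(w+D-\beta\varepsilon)+\varepsilon\sum_i\frac{b_i}{\zeta_i}\,W_i. \tag{14}$$

Using Eq. (13) and $\dot\Xi=R+w$, we find

$$\dot L=W\left[\frac{(R+D)w-(R+w)(w+D)}{\varepsilon}-\dot q+\beta\dot\Xi\right]-\sum_ib_iW_i\,\dot y_i.$$

The numerator equals $-(w^2+RD)$. By Eq. (10), $\beta\dot\Xi-\dot q=\sum_ib_i\dot y_i$. Hence

$$\dot L=-\frac{W}{\varepsilon}\,(w^2+RD)+\sum_ib_i\,(W-W_i)\,(\Xi-\zeta_iy_i+h_i). \tag{15}$$

Since $\exp(-x/\varepsilon)$ decreases with $x$,

$$(W-W_i)(\Xi-\zeta_iy_i)\le0. \tag{16}$$

When the gates share an activation curve, $S_j/c_j$ does not depend on $j$. Then $Y(\zeta_i)=0$ gives $h_i=0$. Eqs. (12), (15) and (16) imply that, at every state,

$$\dot L\le-\frac{W}{\varepsilon}\,w^2. \tag{17}$$

We finish with LaSalle's invariance argument. Along a solution, $L$ is bounded and nonincreasing, so it is constant on the compact, invariant limit set. By Eq. (17), $w=0$ there, and $V$ is constant on each orbit in that set. At constant $V$, the only solution of Eq. (2) that is bounded for all positive and negative times is $n_j=n_{j\infty}(V)$. The limit set is therefore the unique fixed point. This proves Theorem 1. ∎

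## Gates with different activation curves

Slow potassium currents often activate at higher voltages than fast ones, as in models of spike-dependent adaptation. For $\tau_1<\dots<\tau_N$, we express this by requiring that

$$\frac{n_{j+1,\infty}'}{n_{j\infty}'}\ \text{ is nondecreasing for each } j,\qquad \ell:=\sup_{V>E_K}\ z\left(\ln\frac{n_{N\infty}'}{n_{1\infty}'}\right)'<\infty. \tag{18}$$

Boltzmann curves satisfy Eq. (18) if they have a common slope factor $k$ and their half-activation voltages increase with $j$. In that case the logarithmic derivative of the $j$th ratio is $2(n_{j\infty}-n_{j+1,\infty})/k$, which is nonnegative and decays exponentially.

**Theorem 2.** *Suppose that Eq. (18) holds and that $\rho$ is nondecreasing and bounded, normalized so that $\rho\le1$. Let*

$$\mu=\inf_{V>E_K}\Gamma(V),\qquad K=\left(1+\frac{\ell}{4}\right)\left(\frac1{\tau_1}-\frac1{\tau_N}\right).$$

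*The neuron is a differentiator if $\mu\ge KC$. It is not a differentiator if $\mu<-C\sum_j1/\tau_j$.*

The proof uses the same function $L$, with the term $RD$ absorbing the contribution of the $h_i$ (Appendix B).

Adding leak conductance raises $\mu$ by the same amount, so $\mu$ is the signed distance to the surface of the cone along the leak axis. Theorem 2 confines the true boundary to a layer around that surface. The thickness of the layer does not depend on $F$ or on any maximal conductance.

## Morris-Lecar boundary equation

For one gate we can locate the boundary at a fixed capacitance. Write $\tau(V)=\tau_1/\rho(V)$ and $r=1/\tau$, with no monotonicity assumed. At a fixed point, the Jacobian has determinant $rI_\infty'/C$ and trace $-(\Gamma+Cr)/C$. All fixed points are thus linearly stable exactly when

$$I_\infty'(V)>0\quad\text{and}\quad\Gamma(V)+\frac{C}{\tau(V)}>0\qquad\text{for all }V>E_K. \tag{19}$$

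**Theorem 3.** *Let $N=1$.*

*(a) The neuron is a differentiator if, for all $V>E_K$,*

$$I_\infty'>0\quad\text{and}\quad\Gamma+C\min\{r,(zr)'\}>0. \tag{20}$$

*In particular, Eq. (19) suffices when $\tau$ is nonincreasing.*

*(b) Suppose that $\tau'(V_0)>0$ at some $V_0>E_K$. For any $C$ and $n_\infty$, there are $F$ and $G_1$ that satisfy Eq. (19) but do not give a differentiator. At $I=I_\infty(V_0)$, every solution starting outside a small disc around the fixed point tends to a periodic orbit.*

The nonstrict inequalities in Eq. (19) are necessary for stability, and any added leak makes them strict. They are also affine in the conductances. For nonincreasing $\tau$, the differentiators therefore form a convex set, up to its boundary, at each capacitance. For a bell-shaped $\tau$, the necessary and sufficient conditions differ only by the conductance-independent term $Cz\min(r',0)$.

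### An identity for one gate

Return to the original time variable. With the notation above, $dV/dt=zw/C$ and $dq/dt=r(R+w)$. Eq. (7) gives

$$\frac{dw}{dt}=\frac{(R-\Gamma)w}{C}-r(R+w).$$

Let $\kappa(V)$ be any positive, continuously differentiable function, and put $u=w/(C\kappa)$. Then $dV/dt=z\kappa u$ and

$$C\frac{du}{dt}=-uA-\frac{Rr}{\kappa}(1-u),\qquad A=\Gamma+Cr+Cz\kappa'u+\frac{R\,(r-\kappa)}{\kappa}. \tag{21}$$

Define $B(V)$ by $B'=Rr/(z\kappa^2)$ and $B(V^*)=0$, so that $dB/dt=Rru/\kappa$. The function $\Lambda=(u-1)\exp(u-B/C)$ then satisfies

$$C\frac{d\Lambda}{dt}=-u^2A\,\exp(u-B/C). \tag{22}$$

### Proof of (a)

Choose $\kappa$ by $\kappa(V^*)=r(V^*)$ and

$$\kappa'=\min(r',0)\ \text{ for }V\le V^*,\qquad \frac{\kappa'}{\kappa}=\frac{\min(r',0)}{r}\ \text{ for }V\ge V^*.$$

This function is positive and continuously differentiable. It satisfies $\kappa\ge r$ below $V^*$ and $\kappa\le r$ above $V^*$. Hence $R(r-\kappa)\ge0$ and $\min(r',0)\le\kappa'\le0$. For $u\le1$, Eq. (20) gives

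$$A\ge\Gamma+Cr+Cz\min(r',0)>0.$$

By Eq. (21), $du/dt<0$ at $u=1$, so the region $u<1$ is forward invariant. Every solution enters it, since otherwise $dV/dt\ge z\kappa$ forever and $V$ would be unbounded. In that region $\Lambda$ is nonincreasing, and Eq. (22) forces $u=0$ on the limit set. As before, the limit set is the fixed point. It is stable because Eq. (20) implies Eq. (19). ∎

### Proof of (b)

Choose $G_1$ so large that $G_1zn_\infty'>Cr$ on a neighborhood $U$ of $V_0$ on which $r'<0$. Take a twice continuously differentiable $T\ge0$ that vanishes near $V_0$ and equals $Cr+G_1+1$ outside $U$. Define $F_0$ by

$$F_0'=T-Cr-G_1n_\infty.$$

Then $F_0\to\infty$. For $F=F_0$ we have $\Gamma+Cr=T$ and $I_\infty'>0$ everywhere.

Take $V^*=V_0$ and the constant $\kappa=r(V_0)$. Near the fixed point, $A=R(r-\kappa)/\kappa$, which is negative for $V\ne V_0$. By Eq. (22), $\Lambda$ increases strictly along nonconstant solutions there, since they cannot have $u(V-V_0)=0$ throughout a time interval.

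Also, $\Lambda$ has a nondegenerate minimum at the fixed point. Choose two small closed discs $Q_1\subset Q_2$ around it, bounded by distinct level curves of $\Lambda$. A solution starting on the edge of $Q_2$ lies outside $Q_2$ at all later times.

Now add a small leak, $F=F_0+\gamma(V-V_0)$ with $\gamma>0$. This leaves the fixed point in place and makes Eq. (19) hold. For small $\gamma$, continuous dependence and compactness show that solutions starting on the edge of $Q_2$ avoid $Q_1$ for one time unit and end that unit outside $Q_2$. Consequently, no solution starting outside $Q_2$ ever reaches $Q_1$. Its limit set is compact and contains no fixed point, so it is a periodic orbit by the Poincaré-Bendixson theorem. ∎

## Time-varying input

Global stability at every current limits the response to inputs that change slowly. For one gate, the input slope needed to begin a spike can be written explicitly.

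For that purpose, we define a *spike onset* as an upward crossing of the level $z/\tau(V)$ by $dV/dt$. This is a version of the usual experimental criterion. With the HH potassium rate, the level is about 6 mV/msec at $-50$ mV.

**Theorem 4.** *Let the input $I(t)$ be continuously differentiable.*

*(a) Suppose that the sufficient conditions of Theorem 1, 2 or 3 hold. Let $J$ be a compact interval of currents above $F(E_K)$, and let $\Delta>0$. There is a slope $\theta_0>0$ such that, for every input with values in $J$ and a neuron initially at rest,*

$$\text{length}\,\{t\in[0,t_1]:|V(t)-V^*(I(t))|\ge\Delta\}\le\frac1{\theta_0}\int_0^{t_1}\left|\frac{dI}{dt}\right|dt. \tag{23}$$

*The set on the left is empty if $|dI/dt|\le\theta_0$ throughout.*

*(b) For $N=1$, a spike onset at voltage $V$ requires*

$$\frac{dI}{dt}\ge\theta(V):=zr\,\big[\Gamma+C(zr)'\big]. \tag{24}$$

*If a solution meets the onset level while this inequality is strict, an onset occurs. Under Eq. (20), $\theta>0$, so no onset occurs while the current is constant or falling.*

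### Proof of (a)

All the solutions in question stay in one compact invariant box (Appendix A). The fixed points are linearly stable and depend continuously on $I$. Each therefore has a neighborhood that is forward invariant for all nearby constant currents, and in which $|V-V^*(I)|<\Delta/2$.

Global attraction and compactness now give a time $t_0$ after which $|V-V^*(I)|<\Delta/2$, for every initial state in the box and every constant $I\in J$. By Gronwall's inequality, there is $\delta>0$ such that $|V(t)-V^*(I(t))|<\Delta$ whenever the input varies by at most $\delta$ on $[t-t_0,t]$.

Extend the input as a constant to negative times. At each time counted in Eq. (23), the variation of $I$ over the preceding $t_0$ time units exceeds $\delta$. Integrating this inequality over those times proves Eq. (23) with $\theta_0=\delta/t_0$. If $|dI/dt|\le\theta_0$, there are no such times. ∎

### Proof of (b)

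Differentiating Eq. (1) gives

$$C\frac{d^2V}{dt^2}=\frac{dI}{dt}-(F'+G_1n_1)\frac{dV}{dt}-zrG_1(n_\infty-n_1).$$

When $dV/dt=zr$, the gate variable cancels, and

$$C\frac{d}{dt}\left(\frac{dV}{dt}-zr\right)=\frac{dI}{dt}-\theta(V).$$

The claims follow from the sign of the right side. ∎

The threshold $\theta(V)$ involves neither the level of the input nor the state of the gate, and it is affine in the conductances. For constant $\tau$ it equals $z(\Gamma+C/\tau)/\tau$. The margin by which the conductances satisfy the second inequality of Eq. (19) then sets how steeply the input must rise to begin a spike.

## Discussion

For the neurons of Theorem 1, current-voltage measurements determine whether the cell is a differentiator at all capacitances. Neither the number of relaxation times nor their values enters the answer. Since the region is a convex cone, averaging conductance sets within it gives another differentiator, although averaging can fail to preserve firing type in other models (Golowasch et al., 2002). A steady shunting conductance acts as extra leak, so it also keeps a neuron in the cone.

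The hypothesis concerns all currents at once, and the proof uses all of them. A spike at one current passes through voltages that are resting voltages at other currents. Eqs. (7) and (11) convert the stability of those resting states into a decrease of $L$ during the spike.

Parts of the construction have precedents. Exponential weights of this kind appear in the first integral at a canard point (Krupa and Szmolyan, 2001) and, in logarithmic coordinates, in Lyapunov functions for planar predator-prey systems (Ardito and Ricciardi, 1995). The expansion leading to Eq. (9) is the classical Foster expansion of a relaxation system (see Willems, 1972; for relaxation in channel gating, see Shali and Sepulchre, 2026). What is added here is their combination in Eq. (14), which gives each relaxation mode its own exponential and works in any dimension.

The results do not cover sodium inactivation as a dynamic variable, sodium activation of finite speed, or powers such as $n^4$. They therefore do not establish the simulated boundary of the HH model or of the two-variable reduction used by Lundstrom et al. Theorem 3(b) shows that linear stability at a fixed capacitance does not imply global stability without some restriction on the kinetics. We do not claim that the hypotheses of Theorem 1 are the weakest possible, and we do not know whether the margin in Theorem 2 can be removed. Theorem 4 limits responses to differentiable inputs, but it does not give a firing rate for a specified noise process.

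## Appendix A: Bounded solutions and linear stability

**Bounded solutions.** Let the input take values in a compact interval above $F(E_K)$. For $V$ close to $E_K$,

$$C\frac{dV}{dt}\ge I-F(V)-z\sum_jG_j>0.$$

For large $V$, $C\,dV/dt\le I-F(V)<0$. Each gate stays in $[0,1]$. Every state therefore lies in a compact, forward invariant box $[V_a,V_b]\times[0,1]^N$ with $V_a>E_K$. The box can be chosen to contain all fixed points for these currents.

**Linear stability.** Suppose that the Jacobian at $V^*$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Its eigenvector has a nonzero voltage component, since the gates alone decay. Eliminating the gates gives

$$C\lambda+\Gamma(V^*)+(V^*-E_K)\sum_j\frac{G_jn_{j\infty}'(V^*)}{1+\lambda\tau_j/\rho(V^*)}=0.$$

If $\Gamma(V^*)\ge0$, the left side has positive real part, which is impossible. Thus (a) implies (b) in Theorem 1.

The trace of the Jacobian is

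$$-\frac{\Gamma(V^*)}{C}-\rho(V^*)\sum_j\frac1{\tau_j}.$$

The fixed point is unstable when this is positive. If $\Gamma(V^*)<0$, that happens for all small $C$, so (b) and (c) fail. With $\rho\le1$, the same formula proves the second claim of Theorem 2.

**The HH potassium rate.** With $x=(V+55)/10$, the standard rates are

$$\alpha_n=\frac{0.1\,x}{1-e^{-x}}=0.05\,\big[x+x\coth(x/2)\big],\qquad \beta_n=0.125\,e^{-(V+65)/80}.$$

Both are convex in $V$. At $V=-77$ mV,

$$\alpha_n'=0.01\,\frac{1+1.2\,e^{2.2}}{(e^{2.2}-1)^2}>0.00183,\qquad -\beta_n'=\frac{e^{0.15}}{640}<0.00182.$$

Hence $\alpha_n+\beta_n$ is increasing for $V\ge-77$ mV.

## Appendix B: Examining the terms $h_i$

We prove the first claim of Theorem 2. Discarding gates with $G_j=0$ preserves Eq. (18) and cannot increase $K$. If one gate remains, Theorem 1 applies, so assume $N\ge2$. Since $\mu\ge KC>0$, Eqs. (7)–(16) hold. Write $z^*=V^*-E_K$.

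**The sign of $h_i$.** Let $\sigma_j=S_j/c_j$, so that $\sigma_j(V^*)=0$ and $\sigma_j'(V^*)=1$. By Eq. (18), $\sigma_{j+1}'\ge\sigma_j'$ above $V^*$, and the reverse holds below $V^*$. Hence $\sigma_1\le\dots\le\sigma_N$ at every voltage.

The coefficients $c_j/(\zeta_i-r_j)$ sum to zero. They are negative for $j\le i$ and positive for $j>i$. Therefore

$$h_i=\sum_j\frac{c_j}{\zeta_i-r_j}\,(\sigma_j-\sigma_i)\ge0.$$

With $H=\sum_ib_ih_i$, Eqs. (15) and (16) give

$$\dot L\le-\frac W\varepsilon\,(w^2+RD-\varepsilon H). \tag{25}$$

**An upper bound for $H$.** Let $\bar r(v)$ be the mean of the rates $r_j$ with weights proportional to $G_jn_{j\infty}'(v)$. Then $\bar r(V^*)=\beta$, and Eq. (9) gives

$$H(V)=\sum_j(\beta-r_j)S_j(V)=\int_{V^*}^VS'(v)\,[\bar r(V^*)-\bar r(v)]\,dv.$$

The derivative $\bar r'$ is the covariance of $r_j$ and $n_{j\infty}''/n_{j\infty}'$ under these weights. A covariance is at most one quarter of the product of the two ranges in absolute value. Thus

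$$|\bar r'(v)|\le\frac{(r_1-r_N)\,\ell}{4\,(v-E_K)}.$$

Put $x=(v-E_K)/z^*$ and $\eta=\ell/4$. Since $\bar r$ also lies between $r_N$ and $r_1$,

$$|\bar r(v)-\bar r(V^*)|\le(r_1-r_N)\min\{1,\eta|\ln x|\}\le K\,|x-1|.$$

For the last inequality, use $\ln x\le x-1$ when $x\ge1$, and $|\ln x|\le(1-x)/x$ when $\eta/(1+\eta)\le x<1$. For smaller $x$, use $1\le(1+\eta)(1-x)$. It follows that

$$H(V)\le\frac K{z^*}\int_{V^*}^V(v-V^*)\,S'(v)\,dv. \tag{26}$$

**A lower bound for $RD$.** Both $(a-1)R$ and $(a-1)D$ are nonnegative, so Eq. (11) implies $zD'\ge D+\mu$. Thus $(D+\mu)/z$ is nondecreasing, and

$$|D(V)|\ge\frac{\mu\,|V-V^*|}{z^*}.$$

From $I_\infty'\ge zS'$ we also have

$$|R(V)|\ge\frac1z\left|\int_{V^*}^V(v-E_K)\,S'(v)\,dv\right|.$$

For $v$ between $V^*$ and $V$,

$$\frac{|V-V^*|}{V-E_K}\ge\frac{|v-V^*|}{v-E_K}.$$

Combining these three inequalities with Eqs. (12) and (26) gives

$$RD\ge\frac\mu{z^*}\int_{V^*}^V(v-V^*)\,S'(v)\,dv\ge\frac\mu K\,H\ge CH\ge\varepsilon H.$$

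Eq. (25) now implies Eq. (17), and the invariance argument that follows Eq. (17) gives global attraction. Linear stability was shown in Appendix A. This proves Theorem 2. ∎
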